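# A Short Proof of the Limit Theory for Tests of Heterogeneous Treatment Effect

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yu (2024) bases three tests of treatment effect heterogeneity on one main result. Under either a Donsker condition or cross-fitting, debiased estimators of the projection of the conditional average treatment effect (CATE), the variance of the CATE, and the variance difference of the potential outcomes are regular and asymptotically linear. We derive this result in full from a two-line product bound applied to two identities. No influence function is computed by differentiation, and no von Mises remainder is calculated. The first and third tests follow. The normal null limit claimed for the second test is false: we give an example that satisfies all its hypotheses and in which the test rejects with probability tending to one.

## 1 Introduction

Whether a treatment acts differently on different subpopulations can often be decided without estimating the whole CATE. Yu (2024) does so through three low-dimensional parameters. The main result of that paper consists of its Propositions 3, 6 and 9, which share one proof and state that the three estimators are regular and asymptotically linear. Its Theorems 1–3 are the corresponding tests.

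The original argument makes three calculations for each parameter. It finds the influence function by differentiating along a point mass, bounds an empirical process term, and expands a von Mises remainder. We replace these calculations by one observation. The error in each estimated score is a sum of products $uv$, where $u$ is a small function of the covariates and $v$ has a small conditional mean. Conditioning bounds the variance and the bias of such a product together. The same bound, applied to the nuisance functions of a nearby distribution, gives the derivative of the parameter and hence regularity. Under cross-fitting, asymptotic linearity needs only the Cauchy–Schwarz and Chebyshev inequalities. The Donsker case also uses two textbook facts about general Donsker classes.

One claim of Yu (2024) cannot be proved. Its Theorem 2 asserts a standard normal null limit for the CATE variance statistic, and our Theorem 2 gives a counterexample. The degeneracy behind this failure is known (Levy et al., 2021; Hines et al., 2022; Sánchez-Becerra, 2023). Yu (2026) recognizes it, describes a drift of the statistic to $-\infty$, and builds a different test from the splitting idea of Williamson et al. (2023). In our example the drift is to $+\infty$, so the original hypotheses do not even make the test conservative.

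The closest earlier results are the following. Semenova and Chernozhukov (2021) treat the projection. Chernozhukov et al. (2023) give a simple general theorem for linear functionals under cross-fitting, which covers neither the CATE variance nor the Donsker case. The variance result is essentially a case of Theorem 1 of Hines et al. (2022). Kennedy (2022) reviews the usual division into an empirical process term and a remainder. We use none of these results.

Our ingredients are familiar, and the contribution is the economy of the argument. The product form of the bias is the mixed bias property of Rotnitzky et al. (2021). Identities (A.1) and (A.3) below occur in the appendix of Yu (2024), where they serve only to bound the empirical process term. That a second-order bias implies pathwise differentiability is also known (Kennedy, 2022; see also Chen et al., 2026).

Section 2 fixes the setting. Section 3 states the results for the three tests, and Section 4 concludes. The proofs are in Appendix A.

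## 2 Identification of CATE and Assumptions

Let $O_1,\dots,O_n$ be independent copies of $O=(Y,D,X)$ with law $P$. The treatment $D$ is binary, and $Y=Y(D)$ for integrable potential outcomes $Y(0),Y(1)$. Put $I_d=1\{D=d\}$, $e(X)=P(D=1\mid X)$, $p_1=e$ and $p_0=1-e$.

**Assumption 1** (Unconfoundedness). *$D$ is independent of $(Y(0),Y(1))$ given $X$.*

**Assumption 2** (Overlap). *$\xi\le e\le1-\xi$ for some $\xi>0$.*

Let $\mu_d=\mathbb E[Y\mid D=d,X]$ and, when second moments exist, $\kappa_d=\mathbb E[Y^2\mid D=d,X]$. Write $\mu=\mu_D(X)$ and $\kappa=\kappa_D(X)$. The pseudo-outcomes (Robins et al., 1994) are

$$
\psi^d=\mu_d+\frac{I_d(Y-\mu_d)}{p_d},\qquad
\phi^d=\kappa_d+\frac{I_d(Y^2-\kappa_d)}{p_d},\qquad
\psi=\psi^1-\psi^0 .
$$

Both fractions have conditional mean zero given $X$. Assumptions 1 and 2 therefore give

$$
\mathbb E[\psi^d\mid X]=\mu_d=\mathbb E[Y(d)\mid X],\qquad
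\mathbb E[\phi^d\mid X]=\kappa_d=\mathbb E[Y(d)^2\mid X]. \tag{1}
$$

Thus the CATE is $\nu=\mu_1-\mu_0=\mathbb E[\psi\mid X]$, and the average effect is $\tau=\mathbb E\psi$.

A hat on a pseudo-outcome means that fitted functions replace $e,\mu,\kappa$. We write $Pf=\int f\,dP$, $P_nf=n^{-1}\sum_i f(O_i)$, $\mathbb G_n=\sqrt n(P_n-P)$ and $\|f\|=(Pf^2)^{1/2}$. In $Pf$, $\|f\|$ and $\mathbb E[f\mid X]$, fitted functions are held fixed.

**Assumption 3** (First Stage). *Almost surely, $\xi\le\hat e\le1-\xi$ and $\mathbb E[(Y-\hat\mu)^2\mid X]\le K$ for a constant $K$. Moreover,*

$$
\|\hat e-e\|+\|\hat\mu-\mu\|=o_P(1),\qquad \|\hat e-e\|\,\|\hat\mu-\mu\|=o_P(n^{-1/2}).
$$

These conditions are common to the three propositions of Yu (2024), where consistency is imposed when the fitted functions are introduced. That paper also takes for granted that limiting variances are finite, and nonsingular when they are inverted. We state these requirements where they are needed.

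We call a random function *Donsker* if it lies in a fixed $P$-Donsker class with probability tending to one. The *cross-fitting condition* is that all fitted objects are computed from data independent of $O_1,\dots,O_n$. Our results also hold for the average over a fixed number of equal folds, each using fits from the other folds (Chernozhukov et al., 2018).

An estimator $\hat T$ of $T=T(P)$ is *asymptotically linear* with influence function $IF\in L_2(P)$ if $P\,IF=0$ and

$$
\hat T-T=P_nIF+o_P(n^{-1/2}). \tag{2}
$$

In that case $\sqrt n(\hat T-T)\xrightarrow{d}N(0,V)$ with $V=P(IF\,IF')$. It is *regular* if $\sqrt n(\hat T-T(Q_n))$ has this same limit under sampling from $dQ_n=(1+s/\sqrt n)\,dP$, for every bounded $s$ with $Ps=0$. These are the usual submodels generating the nonparametric tangent space (van der Vaart, 1998, Section 25.3).

## 3 Tests for Heterogeneous Treatment Effect

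Assumptions 1–3 hold throughout. Propositions 1, 2 and 3 below are Propositions 3, 6 and 9 of Yu (2024), with a few unnecessary hypotheses removed.

### 3.1 CATE Projection Test (CPT)

Let $b=b(X)$ be a bounded column vector that includes a constant, with $P(bb')$ positive definite.

**Definition 1** (Projection Coefficients). $\beta=P(bb')^{-1}\mathbb E[b\,(Y(1)-Y(0))]$.

By (1), $\beta=P(bb')^{-1}P(b\psi)$. The estimator and its influence function are

$$
\hat\beta=P_n(bb')^{-1}P_n(b\hat\psi),\qquad IF_\beta=P(bb')^{-1}b\,(\psi-b'\beta).
$$

**Proposition 1** (Asymptotic Distribution of $\hat\beta$). *Let $V_\beta=P(IF_\beta IF_\beta')$ be finite. Suppose that either*

*(i) $\hat\mu_D(X)$ and $I_d(Y-\hat\mu_d)/\hat p_d$, $d=0,1$, are Donsker, or*

*(ii) the cross-fitting condition holds.*

*Then $\hat\beta$ is regular and asymptotically linear with influence function $IF_\beta$.*

Let $\beta_x$ consist of the $q$ coefficients other than the intercept, and let $V_{\beta_x}$ be the corresponding block of $V_\beta$. A constant CATE implies $\beta_x=0$.

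**Theorem 1** (CATE Projection Test). *Under the conditions of Proposition 1, let $V_{\beta_x}$ be nonsingular and $\hat V_{\beta_x}$ consistent for it. If $\beta_x=0$, then*

$$
n\,\hat\beta_x'\hat V_{\beta_x}^{-1}\hat\beta_x\xrightarrow{d}\chi^2_q .
$$

### 3.2 CATE Variance Test (CVT)

**Definition 2** (CATE Variance). $\theta=\operatorname{Var}(\nu(X))$.

Put $m=(\psi-\tau)^2-(\psi-\nu)^2$, so that $\theta=Pm$ by the law of total variance. Given a fitted function $\hat\nu(X)$ and a fitted scalar $\hat\tau$, set

$$
\hat m=(\hat\psi-\hat\tau)^2-(\hat\psi-\hat\nu)^2,\qquad \hat\theta=P_n\hat m,\qquad IF_\theta=m-\theta .
$$

**Proposition 2** (Asymptotic Distribution of $\hat\theta$). *Let $(\hat\nu-\hat\tau)^2\le K$ almost surely and $\|\hat\nu-\nu\|+|\hat\tau-\tau|=o_P(n^{-1/4})$. Suppose that either*

*(i) $(\hat\psi-\hat\tau)^2$ and $(\hat\psi-\hat\nu)^2$ are Donsker, or*

*(ii) the cross-fitting condition holds.*

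*Then $V_\theta=P\,IF_\theta^2$ is finite, and $\hat\theta$ is regular and asymptotically linear with influence function $IF_\theta$.*

Yu (2024) also assumes that $\operatorname{Var}(\psi\mid X)$ is bounded and that $\hat\psi(\hat\nu-\hat\tau)$ is Donsker. The first condition follows from Assumptions 2 and 3, and the second is not needed.

Theorem 2 of that paper claims that $Z_\theta=\sqrt n\,\hat\theta/\hat V_\theta^{1/2}$ is asymptotically standard normal when $\theta=0$. The following statement corrects it.

**Theorem 2** (CATE Variance Test). *Under the conditions of Proposition 2, let $\hat V_\theta$ be consistent for $V_\theta$.*

*(a) If $V_\theta>0$, then $\sqrt n(\hat\theta-\theta)/\hat V_\theta^{1/2}\xrightarrow{d}N(0,1)$.*

*(b) If $\theta=0$, then $V_\theta=0$ and $\sqrt n\,\hat\theta=o_P(1)$. For any fixed $c>0$, the probability that $\sqrt n\,\hat\theta>c$ tends to zero when $\theta=0$ and to one when $\theta>0$.*

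*(c) There is an example with $\theta=0$ in which $Z_\theta\to+\infty$ in probability. It satisfies both (i) and (ii) and the two additional conditions of Yu (2024), and its $\hat V_\theta$ is the sample variance of $\hat m$.*

### 3.3 Potential Outcome Variance Test (POVT)

**Definition 3** (Variance Difference). *For square-integrable potential outcomes,* $\lambda=\operatorname{Var}(Y(1))-\operatorname{Var}(Y(0))$.

Put $c_d=P\psi^d$. By (1), $\lambda=(P\phi^1-c_1^2)-(P\phi^0-c_0^2)$. The estimator and its influence function are

$$
\begin{aligned}
\hat\lambda&=\{P_n\hat\phi^1-(P_n\hat\psi^1)^2\}-\{P_n\hat\phi^0-(P_n\hat\psi^0)^2\},\\
IF_\lambda&=(\phi^1-2c_1\psi^1+c_1^2)-(\phi^0-2c_0\psi^0+c_0^2)-\lambda .
\end{aligned}
$$

**Proposition 3** (Asymptotic Distribution of $\hat\lambda$). *Let $V_\lambda=P\,IF_\lambda^2$ be finite, and let Assumption 3 hold also with $(Y^2,\kappa,\hat\kappa)$ in place of $(Y,\mu,\hat\mu)$. Suppose that either*

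*(i) $\hat\psi^d$ and $\hat\phi^d$, $d=0,1$, are Donsker, or*

*(ii) the cross-fitting condition holds.*

*Then $\hat\lambda$ is regular and asymptotically linear with influence function $IF_\lambda$.*

**Theorem 3** (Potential Outcome Variance Test). *Under the conditions of Proposition 3, let $V_\lambda>0$ and let $\hat V_\lambda$ be consistent for it. If $\lambda=0$, then $\sqrt n\,\hat\lambda/\hat V_\lambda^{1/2}\xrightarrow{d}N(0,1)$.*

Nonsingularity cannot be removed from Theorems 1 and 3. Their proof shows that whenever it fails, the conclusion is false for some consistent variance estimator.

## 4 Conclusion

The limit theory of the three estimators rests on two factorizations, one for the error of a pseudo-outcome and one for a difference of squares. Averaging them under the empirical distribution gives asymptotic linearity, and averaging them under a nearby distribution gives regularity. This justifies the CPT and the POVT. A CATE variance test with asymptotic size equal to its nominal level needs a different construction, such as that of Yu (2026).

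## A Appendix: Proofs

Call a random function $h$ of $O$ *negligible* if $\|h\|=o_P(1)$ and $Ph=o_P(n^{-1/2})$. Sums and differences of negligible functions are negligible. In the first two lemmas, $W$ is either $X$ or a constant, and $\|\cdot\|_\infty$ is the essential supremum under $P$.

**Lemma 1** (Product Bound). *Let $u(W)$ and $v(O)$ be random functions with*

$$
\|u\|=o_P(1),\qquad \|\mathbb E[v^2\mid W]\|_\infty=O_P(1),\qquad \|u\|\,\|\mathbb E[v\mid W]\|=o_P(n^{-1/2}).
$$

*Then $uv$ is negligible.*

*Proof.* Conditioning on $W$ gives $\|uv\|^2\le\|u\|^2\|\mathbb E[v^2\mid W]\|_\infty$ and $|P(uv)|\le\|u\|\,\|\mathbb E[v\mid W]\|$. $\square$

**Lemma 2** (Two Factorizations).

*(a) If a random function $w(X)$ is bounded by a constant, then $w(\hat\psi^d-\psi^d)$ is negligible.*

*(b) Let $a=\mathbb E[\psi\mid W]$, and let $\operatorname{Var}(\psi\mid W)$ be bounded. If $\hat a(W)$ satisfies $\|\hat a-a\|=o_P(n^{-1/4})$ and $\|\hat a-a\|_\infty=O_P(1)$, then $(\psi-\hat a)^2-(\psi-a)^2$ is negligible.*

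*Proof.* We have

$$
\hat\psi^d-\psi^d=(\hat\mu_d-\mu_d)\Big(1-\frac{I_d}{p_d}\Big)+\Big(\frac1{\hat p_d}-\frac1{p_d}\Big)I_d(Y-\hat\mu_d), \tag{A.1}
$$

$$
(\psi-\hat a)^2-(\psi-a)^2=(a-\hat a)(2\psi-a-\hat a). \tag{A.2}
$$

The three products are listed below, with $W=X$ in the first two rows.

| $u$ | $v$ | mean of $v$ given $W$ | mean of $v^2$ given $W$ |
|---|---|---|---|
| $w(\hat\mu_d-\mu_d)$ | $1-I_d/p_d$ | $0$ | at most $1/\xi$ |
| $w(1/\hat p_d-1/p_d)$ | $I_d(Y-\hat\mu_d)$ | $p_d(\mu_d-\hat\mu_d)$ | at most $K$ |
| $a-\hat a$ | $2\psi-a-\hat a$ | $a-\hat a$ | $4\operatorname{Var}(\psi\mid W)+(a-\hat a)^2$ |

Since $\|\hat\mu_d-\mu_d\|\le\xi^{-1/2}\|\hat\mu-\mu\|$ and $|1/\hat p_d-1/p_d|\le\xi^{-2}|\hat e-e|$, Lemma 1 applies to every row. $\square$

The Donsker case uses two facts from van der Vaart and Wellner (1996).

* **(D1)** If $\mathcal F$ is a Donsker class and $\delta_n\to0$, the outer expectation of $\sup\{|\mathbb G_n(f-g)|:f,g\in\mathcal F,\ \|f-g\|\le\delta_n\}$ tends to zero (Corollary 2.3.12).
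* **(D2)** Subclasses of Donsker classes are Donsker. For classes with $\sup_f|Pf|<\infty$, the property is also preserved by pairwise sums and by multiplication with a fixed bounded measurable function (Theorem 2.10.1, Examples 2.10.7 and 2.10.10).

**Lemma 3** (Sample Averages). *A negligible $h$ satisfies $P_nh=o_P(n^{-1/2})$ in each of the following cases:*

*(a) $h$ is independent of the sample;*

*(b) $h=h_1+\mathbb E[h_2\mid X]$, where $h_1(O)$ and $h_2(D,X)$ are Donsker and $\|h_1\|+\|h_2\|=o_P(1)$.*

*Proof.* (a) Given $h$, the second moment of $\sqrt nP_nh$ is $\|h\|^2+(n-1)(Ph)^2=o_P(1)$. Apply Chebyshev's inequality conditionally, and then bounded convergence.

(b) It suffices to show $\mathbb G_nh=o_P(1)$. Choose $\delta_n\to0$ so that $\|h_1\|+\|h_2\|\le\delta_n$ with probability tending to one. Let $S_j$ be the least measurable majorant of $\sup|\mathbb G_nf|$, taken over the $f$ in the class of $h_j$ with $\|f\|\le\delta_n$. Adjoining $0$ to that class, we get $\mathbb ES_j\to0$ from (D1).

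With one fixed conditional distribution of $(Y,D)$ given $X$, the identity

$$
\mathbb G_n\mathbb E[f\mid X]=\mathbb E[\mathbb G_nf\mid X_1,\dots,X_n]
$$

holds simultaneously for all square-integrable $f(D,X)$. Hence $|\mathbb G_nh|\le S_1+\mathbb E[S_2\mid X_1,\dots,X_n]$ with probability tending to one. The expectation of this bound tends to zero. $\square$

### Proof of Propositions 1, 2, and 3

**Step 1: The score errors are negligible.** For the CPT, the errors are the coordinates of $b(\hat\psi^d-\psi^d)$. For the POVT, they are $\hat\psi^d-\psi^d$ and $\hat\phi^d-\phi^d$. All are negligible by Lemma 2(a), applied in the last case to the outcome $Y^2$.

For the CVT, the error is $\hat m-m$. The map $z\mapsto(z-\hat\tau)^2-(z-\hat\nu)^2$ is affine with slope $2(\hat\nu-\hat\tau)$, so

$$
\hat m-m=2(\hat\nu-\hat\tau)(\hat\psi-\psi)+\{(\psi-\hat\tau)^2-(\psi-\tau)^2\}-\{(\psi-\hat\nu)^2-(\psi-\nu)^2\}. \tag{A.3}
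$$

Lemma 2(a) covers the first term. Lemma 2(b) covers the other two, with $W$ constant and $W=X$ respectively, once we check its boundedness conditions.

Conditional means minimize squared error, so $\mathbb E[(Y-\mu)^2\mid X]\le K$. Hence

$$
\operatorname{Var}(Y\mid D,X)\le K/\xi,\qquad \operatorname{Var}(\psi\mid X)\le K/\xi^2. \tag{A.4}
$$

Also $|\nu-\tau|\le\sqrt K$ almost surely, because $\nu-\tau$ is an $L_2$ limit of the functions $\hat\nu-\hat\tau$, which obey this bound. Therefore $\operatorname{Var}\psi<\infty$ and $\|\hat\nu-\nu\|_\infty\le2\sqrt K+|\hat\tau-\tau|=O_P(1)$, as required. These bounds also show that $m=2(\nu-\tau)(\psi-\nu)+(\nu-\tau)^2$ is square-integrable.

**Step 2: Each error $h$ of Step 1 satisfies $P_nh=o_P(n^{-1/2})$.** Under (ii), this is Lemma 3(a).

Under (i), each quantity assumed to be Donsker converges in $L_1(P)$ in probability, by consistency and Lemma 2(a). We may thus restrict its class to one with bounded means and use (D2). Subtracting the $L_2$ limit of a Donsker function leaves it Donsker. The errors for the CVT and the POVT are therefore Donsker, and Lemma 3(b) applies with $h_2=0$.

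For the CPT, put $A_d=I_d(Y-\mu_d)/p_d=\psi^d-\mu_d$, so that $\|\hat A_d-A_d\|=o_P(1)$. For each coordinate $b_j$,

$$
b_j(\hat\psi^d-\psi^d)=b_j(\hat A_d-A_d)+\mathbb E\Big[\frac{b_jI_d}{p_d}(\hat\mu-\mu)\,\Big|\,X\Big].
$$

The multipliers $b_j$ and $b_jI_d/p_d$ are fixed and bounded, so (D2) and Lemma 3(b) apply again.

**Step 3: Asymptotic linearity.** The following identities are exact:

$$
\begin{aligned}
\hat\beta-\beta&=P_n(bb')^{-1}P_n\{b(\hat\psi-b'\beta)\},\\
\hat\theta-\theta&=P_n(\hat m-\theta),\\
P_n\hat\phi^d-(P_n\hat\psi^d)^2&=P_n(\hat\phi^d-2c_d\hat\psi^d+c_d^2)-(P_n\hat\psi^d-c_d)^2 .
\end{aligned}
$$

We use only Step 2 and the fact that $P_nf-Pf=O_P(n^{-1/2})$ for fixed $f\in L_2(P)$. They show that $P_n(bb')^{-1}\to P(bb')^{-1}$ in probability, that the last square is $O_P(n^{-1})$, and that removing the other hats on the right costs $o_P(n^{-1/2})$. Since $P\{b(\psi-b'\beta)\}=0$, replacing $P_n(bb')^{-1}$ by its limit also costs $o_P(n^{-1/2})$. This proves (2) for all three estimators. With several folds, apply (2) within each fold and average.

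**Step 4: Regularity.** Fix a bounded $s$ with $Ps=0$. Put $t=n^{-1/2}$ and $dQ=(1+ts)\,dP$, with $n$ large. For an integrable $R$ and any conditioning variable $C$, Bayes' formula gives

$$
\mathbb E_Q[R\mid C]-\mathbb E[R\mid C]=\frac{t\operatorname{Cov}(R,s\mid C)}{1+t\,\mathbb E[s\mid C]} .
$$

This is uniformly $O(t)$ when $\operatorname{Var}(R\mid C)$ is bounded. By (A.4) and the boundedness of $D$, the functions $e,\mu_d,\nu$ of $Q$ are uniformly within $O(t)$ of those of $P$. For the POVT, the same holds for $\kappa_d$ by (A.4) applied to $Y^2$. For the CVT, it holds for $\tau$ because $\nu$ is bounded.

Now use the nuisance functions of $Q$ as nonrandom fitted functions. They satisfy the bounds and rates used in Step 1, with adjusted constants. Each resulting error $h$ is thus negligible, and

$$
Qh=Ph+tP(sh)=o(t).
$$

Also $Qf-Pf=tP(sf)=O(t)$ for fixed $f\in L_2(P)$. These are the two properties of $P_n$ used in Step 3, so that step holds with $Q$ in place of $P_n$. After these substitutions each estimator equals $T(Q)$ exactly. Hence

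$$
T(Q)-T(P)=Q\,IF+o(t)=tP(s\,IF)+o(t). \tag{A.5}
$$

The log likelihood ratio of $Q^n$ to $P^n$ is $\sqrt nP_ns-Ps^2/2+o_P(1)$. By (2), it is jointly asymptotically normal with $\sqrt n(\hat T-T(P))$, with covariance $P(s\,IF)$. Le Cam's third lemma (van der Vaart, 1998, Example 6.7) says that passing to $Q^n$ shifts the normal limit of the statistic by this covariance. By (A.5), recentering at $T(Q)$ cancels the shift. $\square$

### Proof of Theorems 1 and 3

Both follow from (2), the central limit theorem and Slutsky's lemma.

To see that nonsingularity is necessary, let the tested parameter have dimension $q$ and let its limiting variance $V$ have rank $r<q$. Under the null, the component $N_n$ of $\sqrt n\,\hat T$ in the kernel of $V$ is $o_P(1)$. Choose $\delta_n\downarrow0$ so slowly that $|N_n|^2/\delta_n=o_P(1)$. Then $\hat V=V+\delta_n\mathrm{Id}$ is consistent, but $n\hat T'\hat V^{-1}\hat T\xrightarrow{d}\chi_r^2$, where $\chi^2_0$ is the point mass at zero. $\square$

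### Proof of Theorem 2

Part (a) follows from Proposition 2 and Slutsky's lemma. For (b), $\theta=0$ gives $\nu=\tau$ and hence $m=0$ almost surely. Then $IF_\theta=0$, and (2) gives $\sqrt n\,\hat\theta=o_P(1)$. If $\theta>0$, consistency gives $\sqrt n\,\hat\theta\to\infty$ in probability.

For (c), let $X$, $D$ and $Y$ be independent, with $X$ uniform on $[0,1]$, $P(D=1)=1/4$, and $Y=Y(0)=Y(1)$ uniform on $\{-1,1\}$. Then $\mu_0,\mu_1,\nu,\tau,\theta$ all vanish. Put $\varepsilon=n^{-2/3}$ and $B=1\{X\le\varepsilon\}$, and take

$$
\hat\mu_1=\hat\nu=B,\qquad \hat\mu_0=0,\qquad \hat\tau=0,\qquad \hat e=\tfrac14+\tfrac12B .
$$

All variables are bounded, $\hat e\in[1/4,3/4]$, and every first-stage error has norm at most $n^{-1/3}$. Thus all the bounds and rate conditions hold. The fitted functions are nonrandom, so the cross-fitting condition holds. Each quantity in the Donsker conditions has the form $f_0+f_1\,1\{X\le\varepsilon\}$ with fixed bounded $f_0,f_1$. Those conditions therefore hold by Donsker's theorem and (D2).

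Substitution gives

$$
\hat m=B(2\hat\psi-1)=BU,\qquad U=1+\tfrac83D(Y-1)-8(1-D)Y .
$$

The variable $U$ is bounded and independent of $X$, with $\mathbb EU=1/3$ and $\mathbb EU^2=461/9$. For $k=1,2$, the average $P_n(BU^k)/\varepsilon$ has mean $\mathbb EU^k$ and variance $O(1/(n\varepsilon))=o(1)$. Hence, in probability,

$$
\hat\theta/\varepsilon\to\tfrac13,\qquad \hat V_\theta/\varepsilon=(P_n\hat m^2-\hat\theta^2)/\varepsilon\to\tfrac{461}9 .
$$

So $\hat V_\theta$ is consistent for $V_\theta=0$, while $n^{-1/6}Z_\theta\to1/\sqrt{461}$ in probability. The one-sided test rejects the true null with probability tending to one. $\square$
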